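# Integrated Logistics with Capacitated Plants: A Constant-Factor Approximation under Power-Law Economies of Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study combined facility location and transport network design when plants have hard capacities. We are given a graph with edge lengths $c$, integer demands, and an arbitrary nondecreasing production cost at each vertex. Sending $x$ units along an edge $e$ costs $c_e f(x)$. Demands may be split among plants, and the total demand is written in unary.

We give a randomized constant-factor approximation on all graphs, with no violation of capacities, whenever $f$ grows between two powers $x^\alpha$ and $x^\beta$ at every scale, where $0<\alpha\le\beta<1$. This includes every tariff $f(x)=x^\beta$ with $0<\beta<1$. It also includes geometric cable catalogues with arbitrarily many types, whose capacities range from one unit to the total demand. The ratio depends only on the growth bounds, and it is very large. Tariffs with long linear or long flat stretches are not covered.

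The main tool is a tree of nested vertex sets that is cheap for all cable sizes at once.

## 1 Introduction

A manufacturer must decide where to produce and how to ship. Ravi and Sinha [13] proposed treating the two decisions as one optimization problem. To keep their model simple, they assumed that an open plant can produce any amount.

Consider what changes without this assumption. Plants are limited in size, and freight becomes cheaper per unit as loads grow. A market may now need the output of many small plants, which should be consolidated before it is shipped. Serving one market may take capacity away from a second, which takes it from a third. A shortage of one unit can thus force a long chain of reassignments. Economies of scale decide whether this chain is cheap, since its links may share trucks with other traffic.

We show that the problem still has a constant-factor approximation when freight rates follow a power law, or stay between two power laws. The number of vehicle sizes is unrestricted, and production costs need only be nondecreasing.

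### 1.1 Previous work

For uncapacitated plants, Ravi and Sinha [13] gave a constant factor for one cable type. They obtained a factor $O(k)$ for $k$ types, building on the single-sink algorithm of Guha, Meyerson and Munagala [8]. Zhao and Xiao [16] recently reduced this factor to a constant. Their reduction relies on being able to send every client to its nearest open plant.

For linear shipping costs, Pál, Tardos and Wexler [12] obtained a constant factor with hard capacities. Mahdian and Pál [9] extended it to arbitrary nondecreasing production costs. An, Singh and Svensson [2] gave an LP-based algorithm, which either rounds a fractional point or finds an inequality that it violates.

The closest result to ours is also due to Zhao and Xiao [15]. It is a constant factor for hard capacities and *one* cable type. With many types, we know of nothing better than the $O(\log n)$ factor given by tree embeddings [3, 5] and dynamic programming. Concave shipping costs such as $x^\beta$ go back to Gilbert [6] and are the subject of branched transport [14].

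### 1.2 Our results

Call $f$ *$(\alpha,\beta,\kappa)$-regular* if $f(0)=0$, $f(1)>0$, $f$ is nondecreasing, and
$$\kappa^{-1}(y/x)^\alpha\le f(y)/f(x)\le\kappa\,(y/x)^\beta\qquad(1\le x\le y\le D),\tag{1}$$
where $D$ is the total demand.

**Theorem 1** *Fix $0<\alpha\le\beta<1$ and $\kappa\ge1$. For $(\alpha,\beta,\kappa)$-regular shipping costs, nondecreasing production costs and splittable integer demands, there is a randomized algorithm that always returns a feasible solution of cost $O(\mathrm{OPT})$. Its expected running time is polynomial in the input size and $D$. The ratio depends only on $\alpha,\beta,\kappa$.*

The algorithm is in Section 2. It follows the outline of Zhao and Xiao [15]: process nested regions from the inside out, compare with a residual flow, and return a violated inequality if the result is expensive. Opening the plants that a fractional point favours is from [2].

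Two things are new. In [15], an optimal solution is unlikely to cross the boundary of a region at all. With many cable sizes, small flows cross almost every boundary. Our regions therefore carry *thresholds*, and we show how to balance a region up to its threshold by buying more than it needs. The second, in Section 3, is a single hierarchy of regions whose thresholds are affordable at all cable sizes. Section 4 gives the purchasing subroutine.

## 2 The capacitated integrated logistics problem

### 2.1 Problem definition

We are given an undirected graph on $n$ vertices with lengths $c_e\ge0$, and integer demands $d_v\ge0$ of total $D$. Each vertex has a nondecreasing production cost $\phi_v:\{0,\dots,D\}\to\mathbb Q_{\ge0}\cup\{\infty\}$ with $\phi_v(0)=0$. A solution consists of integer productions $y_v\ge0$ and an integer flow $x$ whose net outflow at $v$ is $y_v-d_v$. Its cost is
$$\sum_v\phi_v(y_v)+\sum_e c_ef(|x_e|).$$

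By (1), $f(y)\le\kappa f(x)(1+y/x)$ for all $x\geq 1$ and all $y$. So the least concave majorant of $f$ is within a factor $2\kappa$ of $f$. After enlarging $\kappa$, we may assume that $f$ is concave, and we extend it by $f(x)=f(D)$ for $x>D$. Then $f$ is subadditive and $g(x)=f(x)/x$ is nonincreasing. Pushing flow around cycles makes any flow a forest, with the same net outflows and no greater cost.

For integers $0\le y\le x\le D$ with $x\ge1$, and $0<\theta\le1$, considering the cases $y\le\theta x$ and $y>\theta x$ gives
$$f(y)\le\kappa\theta^\alpha f(x)+y\,g(x)/\theta.\tag{2}$$

### 2.2 Relation to other problems

A plant with an opening cost and a hard capacity is a special case of $\phi_v$. With unit demands, an integer flow serves each client along one path.

For a cable catalogue, $f(x)$ is the least price of cables with total capacity at least $x$. Suppose type $j=0,\dots,k$ has capacity $u^j$ and price $s^j$, where $1<s<u$ are fixed and $u^k\ge D$. Then $x^\beta\le f(x)\le sx^\beta$ for $\beta=\log_u s$. Theorem 1 thus gives a ratio independent of $k$ for the $k$-cable problem of [13] with such catalogues and hard capacities.

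### 2.3 Lower bounds

Solutions of cost zero are easy to detect. Otherwise we search for a bound $B_0\ge\mathrm{OPT}$ by doubling. Delete the edges with $c_ef(1)>B_0$. Round the other lengths up to positive multiples of $\xi=B_0/(nf(D))$, and subdivide into edges of length $\xi$. An optimal forest becomes more expensive by at most $B_0$.

After rescaling, we have a graph $G=(V,E)$ with unit lengths, a polynomial number $N$ of vertices, and a budget $B=2nf(D)$. We write $B(v,r)$ for a closed ball, and $\partial S$ for the edges leaving $S$. We treat $G$ as connected. Otherwise we build one tree for each component below, and the bounds add.

Encode a cycle-free solution by a 0/1 vector $w$. Here $w_{e,t}=1$ if $|x_e|=t$, and $w_{v,t}=1$ if $y_v=t$; levels with $\phi_v(t)=\infty$ are omitted. Let $P$ be the convex hull of the solutions of cost at most $B$. Its points satisfy
$$w\ge0,\qquad\sum_tw_{e,t}=\sum_tw_{v,t}=1,\qquad\sum_{e,t}f(t)w_{e,t}+\sum_{v,t}\phi_v(t)w_{v,t}\le B.\tag{3}$$

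We use the following property of the ellipsoid method [7]. Suppose a routine, given a rational point, either returns a solution or returns an inequality of polynomial size that is valid for $P$ and violated by the point. Then polynomially many calls produce a solution or prove that $P$ is empty. So it suffices to give such a routine for a point $\bar w$ satisfying (3), with solutions of cost $O(B)$.

The routine needs two lemmas. A *hierarchy* is a rooted tree whose leaves are the vertices of $G$. Each node $S$ is identified with its set of leaves, and has a location in $G$. Each node is *checked* or *unchecked*, and the leaves and the root are checked. A checked node has a *rank* $i\ge1$ and *value* $\Gamma^i$. An unchecked node has value $(\sum u^{1/\beta})^\beta$, where $u$ ranges over the values of its children. Let $\mathrm{len}(S)$ be the distance between the locations of $S$ and its parent.

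**Lemma 1** *There are constants $\Gamma,H$, depending only on $\beta$, with the following property. Let $a_0,\dots,a_k$ be nonnegative edge weights with $a_0\ge7$ and $a_i\ge(\Gamma/2)a_{i+1}$. Put $a_i=0$ for $i>k$, and $W=\sum_i\Gamma^ia_i(E)$. In expected time polynomial in $N,k,W$ and the size of the weights, one can find a hierarchy in which every checked node of rank $i$ has $a_i(\partial S)\le H$, and*
$$\sum_{S\ne\mathrm{root}}\mathrm{len}(S)\,\mathrm{value}(S)=O(W+N^3).$$

A *source* $s$ has a location and a nondecreasing cost $\psi_s(t)$ for supplying $t$ units, with $\psi_s(0)=0$. A *bundle* draws units from sources and routes them on a tree to a given vertex. Its cost is its supply cost plus its shipping cost.

**Lemma 2** *There are constants $b,c_0$ and a polynomial-time algorithm that, given sources, a vertex and $1\le k\le D$, either fails or returns a bundle of between $k/(4b)$ and $k$ units. If some bundle of $k$ units has finite cost $C$, the algorithm returns one of cost at most $c_0C$.*

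### 2.4 Algorithm

Let $\mu\ge2$ satisfy $\kappa(2/\mu)^\alpha\le1/2$, and let $K=2\mu+2$. A small constant $\delta$ is fixed in Section 2.5. Put $\omega=f(1)/N^3$, and let $q_i$ be the largest integer $q\le D$ with $f(q)\le\omega\Gamma^i$. Define
$$m_i(e)=\sum_t\min\Big\{1,\frac t{q_i+1}\Big\}\bar w_{e,t}\quad\text{if }q_i<D,\qquad m_i(e)=0\quad\text{otherwise},$$
$$a_i(e)=\frac H\delta\sum_{j\ge i}(\Gamma/2)^{j-i}m_j(e)+7\cdot\mathbf 1[i=0].$$

The algorithm keeps a *pile* at each node, and a negative pile is a deficit. There are two kinds of sources. A *store* holds surplus that was left behind, and supplies it for free. A *plant* supplies further units at its incremental production cost.

**Algorithm CIL**

*Hierarchy phase:*
- Apply Lemma 1 to the weights $a_i$.
- Give a checked node of rank $i$ the threshold $q_S=q_i$, but give the root threshold $0$.
- Give an unchecked node the sum of the thresholds of its children.

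*Opening phase:*
- Let $y^0_v$ be the largest $t$ with $\sum_{t'\ge t}\bar w_{v,t'}\ge\delta$.
- Produce $y_v^0$ units at $v$. The pile at leaf $v$ is $y^0_v-d_v$.

*Merge phase:* For each node $S$, children first:
- Move the piles of its children to its location, and add them.
- If $S$ is checked and has a deficit $\Delta>Kq_S$, buy bundles until its pile is at least $q_S$. Use Lemma 2 with $k=\lceil\Delta/4\rceil$ and the sources belonging to the subtree of $S$.
- If $S$ is checked and its pile exceeds $q_S$, leave the excess in a store.

*Prune phase:*
- Add up all the movements, and cancel cycles and the flow that ends in stores.

Figure 1: Algorithm for a given point $\bar w$

### 2.5 Analysis

The pile that leaves a node $S$ has absolute value at most $Kq_S$. The root ends with no deficit, so a completed run is feasible. The Opening phase costs at most $B/\delta$. Let $\mathcal C=\sum_S\mathrm{len}(S)f(q_S)$. Moving the piles costs at most $K\mathcal C$.

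**Lemma 3** $\mathcal C=O(B/\delta)$.

**Proof:** Fix $t\ge1$. The levels with $q_i<t$ have $\omega\Gamma^i<f(t)$. The levels with $t\le q_i<D$ have $f(q_i+1)>\omega\Gamma^i$, so (1) gives $t/(q_i+1)\le(\kappa f(t)/(\omega\Gamma^i))^{1/\beta}$. Summing two geometric series and using (3) gives $\sum_i\omega\Gamma^im_i(E)=O(B)$. Hence $\omega(W+N^3)=O(B/\delta)$.

Also by (1), $f(\sum q)\le\kappa(\sum f(q)^{1/\beta})^\beta$ for any nonnegative integers $q$. Applying this to the nearest checked descendants of a node gives $f(q_S)\le\kappa\omega\,\mathrm{value}(S)$. Now use Lemma 1. □

It remains to bound the cost $A_S$ of the bundles bought at $S$. For a checked node, define the linear function
$$\pi_S(w)=\sum_{e\in\partial S}\sum_t\min\{1,t/(q_S+1)\}\,w_{e,t},$$
except that $\pi_S=0$ if $q_S=D$. For the store left at $S$, put $\pi_s=\pi_S$. For the plant at $v$, put $\pi_s(w)=\sum_{t>y_v^0}w_{v,t}$. All these functions are at most $\delta$ at $\bar w$.

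Fix any cycle-free solution $(x^*,y^*)$ of cost at most $B$, with vector $w^*$. Call $S$ *good* if $\pi_S(w^*)<1$. Then either $q_S=D$, or at most $q_S$ units of $x^*$ cross $\partial S$.

**The residual flow.** We maintain a flow $h$ that would finish the job. Its network consists of $G$ and the following parts.

- Each processed node has a *hub*, which holds its pile. The hub of a leaf is its vertex.
- Each route used by the algorithm has a private copy.
- Each source is attached by an arc of length zero.

The *inside* of $S$ consists of its vertices and plants, and everything created while processing its subtree.

The net outflow of $h$ at a hub is at most the pile there, and $h$ may draw on sources. After every change we delete paths and cycles, so that $h$ consists of exactly one unit path for each unit of deficit. Let $\Psi\ge0$ be the shipping cost of $h$ plus its incremental production cost. We keep two invariants.

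(i) Until $S$ has been processed, its inside is joined to the rest only by $\partial S$, and $|h_e|\le|x_e^*|$ on these edges.

(ii) The flow $h$ draws on a source $s$ only if $\pi_s(w^*)\ge1$.

Initially $h$ is obtained from $x^*$, drawing $(y^*_v-y^0_v)^+$ from the plant at $v$. So $\Psi\le B$.

When a pile moves, we extend the paths that start or end at its old hub along the same route. These extensions add at most $K\mathcal C$ to $\Psi$ in total.

When a store is created at $S$, we let $h$ use the remaining pile first. No deficit is left inside $S$, so every path starting at its hub crosses $\partial S$. If $S$ is good, there are at most $q_S$ such paths. The store is then unused, which preserves (ii).

When a bundle takes $t$ units from a source, up to $t$ paths of $h$ that started there now start at the hub instead, and follow the bundle backwards. Fix $0<\varepsilon<1$. By (ii) and (2), a bundle $J$ of cost $A_J$ raises $\Psi$ by at most
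$$\kappa\varepsilon^\alpha A_J+Y_J(w^*)/\varepsilon.\tag{4}$$
Here $Y_J$ sums, over the edges of the bundle and the units using each edge, the length of the edge times $g(\text{its load})$ times $\pi_s$, where $s$ is the source of the unit. This function is linear, and $Y_J(\bar w)\le\delta A_J$.

**Lemma 4** *Suppose a good node $S$ has a deficit $\Delta>Kq_S$. There is a set of at least $\Delta/2$ units from sources inside $S$, each source having $\pi_s(w^*)\ge1$, which can be supplied and shipped to the hub at some cost $C$. Once the pile reaches $q_S$, one can change $h$ so that $\Psi$ drops by at least $C/2$, apart from the increases (4).*

**Proof:** Write $q=q_S$; note that $q<D$. First make $h$ a forest inside $S$. This changes no net outflow and preserves (i) and (ii).

Call a path *local* if it stays inside $S$. It then ends at the hub. The other paths meet the inside of $S$ in maximal *foreign pieces*. By (i) there are at most $q$ pieces, and at least $\Delta-q$ local paths.

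The local paths form a tree directed towards the hub. For an arc $e$ of this tree, let $l_e$ count the local paths through $e$. Let $o_e$ count the foreign pieces that meet the subtree below $e$. Call $e$ *shared* if $l_e<\mu o_e$.

Since $h$ is a forest inside $S$, a piece meets this tree in one directed path. It therefore cannot meet two disjoint subtrees. Summing over the maximal shared arcs shows that at most $\mu q$ local paths use a shared arc. The other local paths are *clean*, and there are at least $\Delta-(\mu+1)q\ge\Delta/2$ of them. They give the required units.

Now delete all paths into the hub. If a foreign piece starts at the source of a clean path, start it at the hub instead, and run it backwards down that clean path. The hub supplies at most $q$ paths in all, including those redirected in (4), so this is feasible.

The sources of clean paths are now unused. An arc on a clean path carried at least $l_e$ units, and now carries at most $2o_e\le2l_e/\mu$. By the choice of $\mu$, its cost per unit length drops by at least $f(l_e)/2$. No other load increases. □

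At most $3\Delta$ units are bought at $S$, in at most $33b$ bundles. Define
$$E_S=\pi_S+\frac4\Delta\sum_{\text{units bought at }S}\pi_s.$$
Then $E_S(\bar w)\le13\delta$.

Suppose $E_S(w^*)<1$. Then $S$ is good, and fewer than $\Delta/4$ of the units bought come from sources on which $h$ can draw. So at least $\lceil\Delta/4\rceil$ of the units in Lemma 4 stay available throughout, at cost at most $C$. By Lemma 2, no call fails and $A_S\le33bc_0C$. Thus $A_S$ is at most $c_1=66bc_0$ times the drop in $\Psi$. If instead $E_S(w^*)\ge1$, we use $A_S\le A_SE_S(w^*)$.

**Proof of Theorem 1:** Suppose a call to Lemma 2 fails at $S$. Form $E_S$ from the units bought so far. By the preceding argument, $E_S(w)\ge1$ is valid for $P$. It is violated by $\bar w$ when $\delta<1/13$.

Otherwise put $A=\sum_SA_S$. The drops in $\Psi$ total at most its initial value plus its increases. So the following inequality is valid for $P$:
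$$A\le c_1\Big(B+K\mathcal C+\kappa\varepsilon^\alpha A+\frac1\varepsilon\sum_JY_J(w)\Big)+\sum_SA_SE_S(w).\tag{5}$$
Choose $\varepsilon$ with $c_1\kappa\varepsilon^\alpha\le1/4$, and then $\delta$ with $(c_1/\varepsilon+13)\delta\le1/4$. If $\bar w$ violates (5), we return it. If not, $A\le2c_1(B+K\mathcal C)$, and by Lemma 3 the solution costs $O(B)$. □

## 3 The hierarchy

### 3.1 Overview of our approach

We now prove Lemma 1. Three difficulties shape the construction.

First, a cut at a large scale should avoid small heavy clusters. We cover these by *ports*. Second, an ordinary hierarchical decomposition pays for a long path once at every scale. We sweep along such a path, called a *spine*, and pay for it once. Third, many cuts may overlap where the graph expands quickly. There we make no cuts and use unchecked nodes, which are affordable because $\beta<1$.

Random ball cuts are standard [4, 5]. Organizing a decomposition around long paths is in the spirit of [1].

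Put $\eta=1/1040$, $\Lambda=10^6$ and $r_t=\Lambda^t$. Choose $\Gamma\ge2000\Lambda$ with $\Gamma^{1/\beta-1}\ge2\Lambda$. Assume $N\ge2$, and let $T$ be least with $r_T\ge N$. Implicit constants in this section depend only on $\beta$.

### 3.2 Ports

An *item* is an edge or a port. It is a vertex set with a size $a_i(x)$ at each level $i\ge0$. An item starts *$i$-alive* for all $i$. Edges count as created at step $0$.

For $t=0,\dots,T$, repeat the following while possible. Find $v$ and $p$ such that the $p$-alive items contained in $B(v,r_t)$ have total $a_p$-size more than $6r_t$. Make all items contained in this ball dead at levels $0,\dots,p$. Then create the *port* $B(v,r_t)$, of *level* $p$ and *radius* $r_t$. Its size is $r_t$ at levels up to $p$, is $r_t/\Gamma$ at level $p+1$, and is zero above.

An *$i$-port* is an $i$-alive port of level at least $i$. We have three properties.

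(P1) After step $t$, the $i$-alive items in any ball $B(v,r_t)$ have total $a_i$-size at most $6r_t$.

(P2) Over all items ever created, $\sum_x\sum_i\Gamma^ia_i(x)\le2W$.

(P3) Every item dead at level $i$, and every port of level at least $i$, is contained in an $i$-port.

For (P2), each creation removes more than $6\Gamma^pr_t$ of weighted alive size and adds at most $3\Gamma^pr_t$. This also bounds the running time. Since $a_0\ge7$, every edge is dead at level $0$ after step $0$.

For $0\le t\le T$, let $\ell_{t+1}(v)$ be the largest $i$ for which one of the following holds after step $t$. It is $0$ if there is no such $i$.

(A) A port of level at least $i$, created at step $t$, meets $B(v,r_t)$.

(B) Some path from $B(v,r_t/40)$ to the outside of $B(v,r_t/20)$ has fewer than $\eta r_t$ edges that are $i$-alive.

**Lemma 5** *Let $r=r_{t-1}$ and $q=\ell_t(z)$, and suppose $B(z,r/20)\ne V$. After step $t-1$:*

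*(a) For each $p\le q$, the $p$-ports in $B(z,4r)$ have total radius at least $r/160$.*

*(b) If (A) fails for $q$, one can find a path $\sigma\subseteq B(z,2r)$ of length at most $13r$ that meets $q$-ports in $B(z,r)$ of total radius at least $r/160$. Each subpath of $\sigma$ is at most $1/\eta$ times as long as the distance between its ends.*

**Proof:** Condition (B) holds for $i=0$, so (A) or (B) holds for $q$. Under (A), part (a) follows from (P3). Under (B), stop the path when it first leaves $B(z,r/20)$. Its distance from $z$ grows by at least $r/40$. Alive edges account for at most $r/80$ of this growth. By (P3) the other edges lie in $p$-ports, and each port accounts for at most twice its radius. This proves (a).

In (b), the ports covering the path have radius at most $r/\Lambda$, so they lie in $B(z,r)$. Give length $\eta$ to the edges inside the $q$-ports contained in $B(z,r)$, and length $1$ to the others. Shortcut the path so that it crosses each port once, through its centre. By (P1), its new length is at most $\eta r+12\eta r=r/80$.

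Let $\sigma$ be a shortest path between the same ends under the new lengths. It has at most $13r$ edges, and at most $r/80$ of them have length $1$. So it stays in $B(z,2r)$, and the argument for (a) bounds the ports it meets. The last claim holds because all lengths lie in $[\eta,1]$. □

### 3.3 Sites and spines

We choose *sites*, each with a level $\mathrm{lev}(z)$, for $t=T,\dots,1$. A spine has a level and a shrinking set of *active* vertices. At step $t$:

1. Deactivate every spine vertex that is within $r_t/10$ of a vertex $v$ with $\ell_t(v)$ above the level of the spine.
2. On each spine, choose a maximal set of active vertices at mutual distances more than $r_t/200$. These are its *free sites*, and they have the level of the spine.
3. Scan the vertices in decreasing order of $\ell_t$. If $z$ is farther than $r_t/100$ from all sites of this step, make it a *new site* of level $\ell_t(z)$.
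4. For each new site $z$ at which (B) holds for $\mathrm{lev}(z)$ and (A) fails, create the spine $\sigma$ of Lemma 5(b). It has level $\mathrm{lev}(z)$ and birth step $t_\sigma=t$, and all its vertices are active.

These rules give the following properties.

(S1) Every vertex $v$ is within $r_t/100$ of a step-$t$ site of level at least $\ell_t(v)$.

(S2) During step $t$, active vertices of different older spines are more than $10r_t$ apart. Indeed, a spine born at step $s$ is at least $r_s/400$ from the active vertices of all other spines.

(S3) Suppose a set of diameter at most $2r_s$ is within $r_s/10$ of a step-$s$ free site of $\sigma$. Then for $s<t<t_\sigma$ it is contained in $B(z,r_t/40)$ for some step-$t$ free site $z$ of $\sigma$.

A step-$t$ site is *quiet* if $\ell_{t+1}(z)\le\mathrm{lev}(z)$. By rule 1, the free sites of $\sigma$ at steps $t\le t_\sigma-2$ are quiet. Those at steps $t<t_\sigma-2$ are called *interior*. All other sites are *paid*. Each spine has $O(1)$ paid free sites.

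**Lemma 6** *At most $N_0=O(1)$ quiet sites of step $t$ lie within $r_t/4$ of any vertex.*

**Proof:** The free ones lie on one spine by (S2), and Lemma 5(b) bounds their number. Among the new ones, let $z$ have the least level $p$. If some ball $B(z',r_{t-1}/20)$ is all of $V$, there is only one site. Otherwise, Lemma 5(a) gives each new site its own family of $p$-ports in $B(z,r_t)$. Each family has $a_{p+1}$-size at least $r_{t-1}/(160\Gamma)$.

Suppose there are more than $960\Gamma\Lambda$ families. By (P1), step $t$ absorbs one of these ports into a port of level more than $p$. Then $\ell_{t+1}(z)>p$, so $z$ is not quiet, a contradiction. □

**Lemma 7** *The sum of $\Gamma^{\mathrm{lev}(z)}r_t$ over all paid sites $z$, where $t$ is the step of $z$, is $O(W+N)$.*

**Proof:** It suffices to consider new sites. Those satisfying neither (A) nor (B) have level $0$ and are alone at their step. They contribute $O(N)$. Let $X_p$ be the sum of $r_t$ over the other new sites of level $p$. Let $R_p$ be the total radius of the ports of level at least $p$.

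A site satisfying (A) has its own port of radius $r_t/\Lambda$. A site with a spine *uses* the $p$-ports of Lemma 5(b), whose total radius is at least $r_t/(160\Lambda)$.

Suppose a port $x$ is used by $\sigma$, and next by a spine of the same level born at step $t'<t_\sigma$. Take a vertex of $\sigma$ in $x$. It is within $r_{t'-1}$ of the new site at step $t'$, so it is inactive by then. It was deactivated at some step $s\in[t',t_\sigma)$, because of a vertex of higher level. By (S1) and (S2), that vertex is covered by a new site $z^*$ of step $s$ and level more than $p$.

The port $x$ lies in $B(z^*,r_s)$ and is $p$-alive after step $s$. Charge its second use to $z^*$. Different reuses of $x$ have different steps $s$. By (P1), $z^*$ is charged at most $6r_s$ for each $p$. Hence
$$X_p\le161\Lambda R_p+960\Lambda\sum_{q>p}X_q.$$
Multiply by $\Gamma^p$ and sum. The claim follows from (P2) and $\Gamma\ge2000\Lambda$. □

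For an item $x$ and a spine $\sigma$, let $\rho_\sigma(x)$ be the least step $\rho$ after the creation of $x$ at which $x$ is within $r_\rho/10$ of a free site of $\sigma$. Suppose $\sigma$ has level $p$. Let $X_\sigma(j)$ consist of the items that satisfy the following conditions:

- $\rho_\sigma(x)\le t_\sigma-2$, and $x$ is $j$-alive after step $\rho_\sigma(x)$;
- if $j>p+1$, then $x$ is dead at level $j$ after step $t_\sigma$.

**Lemma 8** $\sum_\sigma\sum_j\Gamma^ja_j(X_\sigma(j))=O(W+N)$.

**Proof:** The items still $j$-alive after step $t_\sigma$ have $j\le p+1$. By (P1) they contribute $O(\Gamma^pr_{t_\sigma})$, and Lemma 7 applies.

Any other item dies at level $j$ at a step $d\in(\rho_\sigma(x),t_\sigma]$. By (S2) and (S3), at most one spine with $t_\sigma>d$ counts it. At most one with $t_\sigma=d$ counts it, since new sites are separated. Now use (P2). □

### 3.4 Algorithm

**Cut phase.** Let $z$ be a quiet site of step $t$, and put $j=\ell_{t+1}(z)+1$. Let $h_z(v)$ be the least number of edges, $j$-alive after step $t$, on a path from $B(z,r_t/40)$ to $v$. Condition (B) fails for $j$. So for each integer $\theta\in[0,\eta r_t)$, the set $\{h_z\le\theta\}$ lies between $B(z,r_t/40)$ and $B(z,r_t/20)$.

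By (P1), at least half of these sets have a boundary of $a_j$-weight at most $C_1=12/\eta$. Choose $U_z$ uniformly among those, independently for each $z$. Only $j$-alive edges are cut. A set of diameter $d$ is separated by $U_z$ with probability $O(d/r_t)$.

Two vertices are in the same *$t$-class* if no set $U_z$ of a step at least $t$ separates them. By Lemma 6 and independence:

(C) A set of diameter at most $r_t/10$ meets $O(1)$ $t$-classes in expectation. This remains true conditioned on any one $U_z$.

Indeed, each set that separates it at most doubles the count, and the separation probabilities have a bounded sum.

**Merge phase.** The blocks of step $0$ are the single vertices, each located at itself. Consider a block of step $t-1$ located at $y$. Take $v\in B(y,r_{t-1})$ maximizing $\ell_t(v)$, and call the site given by (S1) the *guide* of the block. The blocks of step $t$ are formed as follows.

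- A $t$-class contained in a set $U_z$ of step $t$ becomes one checked block. It is located at the first such $z$ in a fixed order that lists free sites first.
- In any other $t$-class, the blocks with a common guide are merged into an unchecked block located at that guide.

A block of step $t$ lies within $r_t/20$ of its location. In the second case the guide $z$ is not quiet, since otherwise the block would lie in $U_z$. Hence *the levels of the locations increase strictly along any chain of unchecked blocks*. A root, at step $T+1$, joins the blocks of step $T$.

The rank of a checked block is the least $i\ge1$ with $a_i(\partial S)\le H_0$. The constant $H_0\ge6$ is fixed in Lemma 10.

**Sweep phase.** A checked block of step $t\le t_\sigma-2$ located at a free site of $\sigma$ is a *$\sigma$-block*. By (S2) and (S3), the $\sigma$-blocks form subtrees whose roots are at step $t_\sigma-2$.

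Consider such a root $R$. Its *hanging blocks* are the children of its $\sigma$-blocks that are not themselves $\sigma$-blocks. The *position* of a hanging block, and of each of its vertices, is the location of its parent. List the positions as $z_1,\dots,z_m$ in order along $\sigma$.

Replace the $\sigma$-blocks under $R$, including $R$, by a chain of checked nodes $Q_1\subset\dots\subset Q_m=R$. Node $Q_j$ is located at $z_j$. Its children are $Q_{j-1}$ (if $j>1$) and the hanging blocks at $z_j$. Node $Q_m$ keeps the rank of $R$. Each other $Q_j$ has as its rank the least $i\ge1$ with $a_i(\partial Q_j)\le2H_0$.

The boundary condition of Lemma 1 now holds with $H=2H_0$.

### 3.5 Analysis

In this section, ancestors and steps refer to the tree before the Sweep phase. Call a checked block other than the overall root *retained* if it is not a $\sigma$-block of step less than $t_\sigma-2$.

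For a retained block $S$, put $i(S)=\mathrm{rank}(S)-1$. Let $\tau(S)$ be the first later step at which its ancestor is checked, or is located at a site of level more than $i(S)$. Put
$$Z=\sum_{S\text{ retained}}\Gamma^{i(S)}r_{\tau(S)}.$$
The choice of guides and the strict increase of levels give the following fact.

(G) If $s$ is at least the step of $S$, and $\ell_{s+1}(v)\ge i(S)$ for some $v$ within $r_s/2$ of $S$, then $\tau(S)\le s+2$.

**Lemma 9** *The tree edges other than the edges $Q_jQ_{j+1}$ have expected cost $O(\mathbb E Z+W+N)$.*

**Proof:** The edge above a block of step $t$ has length $O(r_t)$. Consider an unchecked block at a site $z$, and put $u_0=\Gamma^{\mathrm{lev}(z)}$. Its value is at most
$$u_0+\sum\min\{u,\ u\,(u/u_0)^{1/\beta-1}\},$$
where $u$ ranges over the values of its nearest checked descendants. These descendants are retained.

The site $z$ is not quiet, so it is paid. By (C), it has $O(1)$ blocks in expectation. Lemma 7 therefore bounds the terms $u_0$.

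Follow a retained block $S$ up its chain of unchecked ancestors. Before step $\tau(S)$, its terms cost $O(\Gamma^{i(S)}r_{\tau(S)})$ in total. From then on, each step multiplies the bound on its cost by at most $\Lambda\Gamma^{1-1/\beta}\le1/2$. □

**Lemma 10** $\mathbb EZ=O(W+N^3)$.

**Proof:** Blocks with $i(S)=0$ contribute $O(N^3)$. Every other block has $a_i(\partial S)>H_0$ for $i=i(S)$. If it is a leaf, (P1) at step $0$ and (G) give $\tau(S)\le2$. So the leaves contribute $O(W)$.

Now let $S$ have step $t\ge1$, and write $\tau=\tau(S)$. Each edge of $\partial S$ is cut by some $U_z$ of step $s\ge t$. Define the *gap* of $z$ as $\gamma=i-\ell_{s+1}(z)$. If $\gamma\ge1$, then $a_i(\partial U_z)\le C_12^{1-\gamma}$. Fix $K_0$ with $\Lambda^{K_0/2}\ge2\Gamma$. Call $z$ *negligible* for $S$ if $\gamma\ge1$ and $s<\tau+K_0\gamma$.

At each step, at most $N_0$ sets cut edges of $\partial S$. A negligible one with $s\ge\tau$ has $\gamma>(s-\tau)/K_0$. One with $s\le\tau-2$ has $\gamma\ge\tau-2-s$. This is because the ancestors at steps $s+1,\dots,\tau-1$ have strictly increasing levels between $\ell_{s+1}(z)$ and $i$. So the negligible cuts have total $a_i$-weight at most a constant $C_2$. Set $H_0=C_2+6$.

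The remaining cuts contribute weight at least $1$ to $\partial S$. We record this by pairs $(x,z)$, where $z$ is not negligible and $U_z$ separates $x$. The item $x$ meets $S$ and is one of two kinds.

- It is an edge of $\partial S$ that is $i$-alive after step $t-1$. The pair has weight $a_i(x)$.
- It is an $i$-port after step $t-1$. The pair has weight $1$.

By (P3), these pairs have total weight at least $1$, using ports only when $\gamma\le0$. Each pair restricts $\tau$ in three ways.

(a) If $\gamma\le0$, then $\tau\le s+2$ by (G). If $\gamma\ge1$, then $\tau\le s-K_0\gamma$.

(b) If $x$ dies at level $i$ at step $d$, then $\tau\le d+2$ by (G).

(c) If $z$ is an interior site of $\sigma$, then $\tau\le\rho_\sigma(x)+1$. Indeed, by (S3), the blocks meeting $x$ at steps in $(\rho_\sigma(x),t_\sigma-2]$ are $\sigma$-blocks. Since $S$ is retained and $t\le s<t_\sigma-2$, we have $t\le\rho_\sigma(x)$. The ancestor at step $\rho_\sigma(x)+1$ is checked.

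Fix $x,z,i$, and let $\tau^*$ be the least of these bounds. It is not random. Nested retained blocks have strictly increasing $\tau$. So the sum of $r_{\tau(S)}$ over the blocks using this pair is at most $2r_{\tau^*}$ times the number of classes that meet $x$ at the step after its creation. By (C) and the separation probability, the expected contribution of $(x,z,i)$ is
$$O\big(\Gamma^ia_i(x)\,r_{\tau^*}/r_s\big).\tag{6}$$
Only sites within $r_s/10$ of $x$ occur, and there are at most $N_0$ per step.

By (b), the sites with $s\ge d$ contribute $O(\Gamma^ia_i(x))$ in total. These terms sum to $O(W)$ by (P2).

For the other sites, $x$ is $i$-alive after step $s$. Put $j=\min\{i,\ell_{s+1}(z)+1\}$, so that $j\le\mathrm{lev}(z)+1$. If $\gamma\ge1$, then $x$ is an edge, it is $j$-alive because it can be cut, and $a_i(x)\le a_j(x)$.

Let $\nu=1$ if $z$ is paid, and $\nu=(r_{\rho_\sigma(x)}/r_s)^{1/2}$ if $z$ is an interior site of $\sigma$. By (a) and (c), $r_{\tau^*}/r_s$ is $O(\nu)$ when $\gamma\le0$. When $\gamma\ge1$, the geometric mean of the two bounds gives $O(\nu(2\Gamma)^{-\gamma})$. Summing (6) over the levels $i$ with a given $j$ gives $O(\nu\,\Gamma^ja_j(x))$.

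By (P1), a paid site thus contributes $O(\Gamma^{\mathrm{lev}(z)}r_s)$, and Lemma 7 applies. For a spine $\sigma$, the values $\nu$ of its interior sites near $x$ sum to $O(1)$, and $x\in X_\sigma(j)$. Lemma 8 completes the proof. □

**Lemma 11** *The edges $Q_jQ_{j+1}$ have expected cost $O(\mathbb EZ+W+N)$.*

**Proof:** Fix a spine $\sigma$ of level $p$, and write $\rho(e)=\rho_\sigma(e)$. Consider an edge $e$ inside a root $R$ whose ends have different positions. By (S3), each end takes its position from a free site of step $\rho(e)$ or $\rho(e)+1$. So a set $U_z$ of one of these steps, belonging to $\sigma$, cuts $e$. In particular, $e$ is $(p+1)$-alive after step $\rho(e)$.

Call an edge a *candidate* if $\rho(e)\le t_\sigma-2$ and it is $(p+1)$-alive after step $\rho(e)$. Its *relevant sites* are the free sites of $\sigma$ at steps $s\in\{\rho(e),\rho(e)+1\}$, $s\le t_\sigma-2$, that lie within $r_s/10$ of it. It is *split* if the set of a relevant site cuts it. This has probability $O(1/r_{\rho(e)})$.

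Let $I_e$ be the subpath of $\sigma$ spanned by the relevant sites. By Lemma 5(b), its length and its distance from $e$ are $O(r_{\rho(e)})$.

Charge the edge $Q_jQ_{j+1}$ to the edges $\zeta$ of $\sigma$ between $z_j$ and $z_{j+1}$. The boundary of $Q_j$ consists of edges of $\partial R$, and split edges inside $R$ with $\zeta\in I_e$. Call the $a_i$-weight of the latter the *$i$-load* of $R$ at $\zeta$. Then
$$\mathrm{value}(Q_j)\le\Gamma^{p+1}+\mathrm{value}(R)+\sum_{i>p}\Gamma^{i+1}\,\mathbf 1[i\text{-load}>H_0].$$
The spine has length $O(r_{t_\sigma-2})$, and by (C) it has $O(1)$ roots in expectation. So Lemma 7 pays for the first term, and $Z$ pays for the second.

For the third term, let the *type* of a candidate be the least $j\ge p+1$ for which it is $j$-alive after step $t_\sigma$. Let $L_j(\zeta)$ be the $a_j$-weight of the split edges of type $j$ with $\zeta\in I_e$. Let $L'_i(\zeta)$ be the $a_i$-weight of those of type more than $i$. Since $a_i\le(2/\Gamma)^{i-j}a_j$, the number of roots whose $i$-load exceeds $H_0$ is at most
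$$L_i'+\Big(\sum_{j\le i}(2/\Gamma)^{i-j}L_j\Big)^2\le L_i'+2\sum_{j\le i}(8/\Gamma^2)^{i-j}L_j^2.\tag{7}$$
Candidates of type more than $i$ belong to $X_\sigma(i)$. So $\mathbb E\sum_\zeta L'_i(\zeta)=O(a_i(X_\sigma(i)))$.

Now $L_j(\zeta)$ is at most a sum of independent terms, one for each site, and each term is at most $C_1$. The mean of this sum is $O(M(\zeta))$, where
$$M(\zeta)=\sum_{e\text{ of type }j,\ \zeta\in I_e}a_j(e)/r_{\rho(e)}.$$
Hence $\mathbb EL_j(\zeta)^2=O(M(\zeta)+M(\zeta)^2)$.

Let $F_j$ be the total $a_j$-weight of the candidates of type $j$. Clearly $\sum_\zeta M(\zeta)=O(F_j)$. Expand $M^2$, and order each pair so that $\rho(e')\le\rho(e)$. The pair contributes $O(a_j(e)a_j(e')/r_{\rho(e)})$, and only if $e'$ is within $O(r_{\rho(e)})$ of $e$. Edges of type $j$ are $j$-alive through step $t_\sigma$. So (P1) bounds the total weight of these $e'$ by $O(r_{\rho(e)})$. Thus $\sum_\zeta M(\zeta)^2=O(F_j)$ as well.

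Multiply (7) by $\Gamma^{i+1}$ and sum over $i$ and $\zeta$. The expected total is
$$O\Big(\sum_i\Gamma^ia_i(X_\sigma(i))+\sum_j\Gamma^jF_j\Big).$$
Candidates of type $p+1$ lie in $X_\sigma(p+1)$. Those of type $j>p+1$ lie in $X_\sigma(j-1)$, and $a_j\le a_{j-1}$. Lemma 8 now applies. □

**Proof of Lemma 1:** By Lemmas 9, 10 and 11, the expected cost is $O(W+N^3)$. Repeat the construction until its cost is at most twice this bound. □

## 4 Buying supply

We now prove Lemma 2. The algorithm discards sources whose share of the cost is too high, as in the mechanisms of Moulin and Shenker [11]. It groups the survivors using greedy balls like those of Mettu and Plaxton [10].

### 4.1 Algorithm

Choose an integer $b\ge2$ such that $g(bx)\le g(x)/10$ whenever $bx\le D$. Let $k'=b^J$ be the largest power of $b$ not exceeding $\max\{1,k/4\}$. We try $C=0$ and all relevant powers of two, and return the cheapest bundle found. Call the given vertex the *target*.

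**Filter phase.** Let $R=\min\{N,\lfloor C/f(\lceil k/4\rceil)\rfloor\}$. Discard the sources farther than $R$ from the target. Each other source offers $t_s$ *live* units, where $t_s$ is the largest $t\le k$ with $\psi_s(t)\le4Ct/k$.

**Peel phase.** For a live unit $u$, let $n(u,r)$ be the number of live units within distance $r$ of it. Put
$$\chi(u)=\sum_{r=0}^{2R-1}g(\min\{k,n(u,r)\}).$$
Let $\lambda=c_2C/k$, where $c_2$ is a large constant. While some source has units with $\chi(u)>\lambda$, delete it. If fewer than $k'$ units survive, abandon this value of $C$.

**Merge phase.** Let $\varrho_j(v)$ be the least radius of a ball around $v$ that contains $b^j$ surviving units. For each $j=0,\dots,J$, scan the occupied vertices in increasing order of $\varrho_j$. Make $v$ a *$j$-centre* unless a $j$-centre already lies within $4\varrho_j(v)$ of it.

Join each $j$-centre to the nearest $(j+1)$-centre, and each $J$-centre to the target. List the units in depth-first order, keeping each source together. Split the list into consecutive groups of $k'$, and return the cheapest full group.

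### 4.2 Analysis

Suppose some bundle of $k$ units costs at most $C$. We may assume that it is routed on a tree in $G$, with loads $x_e$.

Fewer than $k/4$ of its units lie beyond distance $R$, since they cross $R+1$ disjoint cuts. At most $k/4$ come from sources that charge more than $4C/k$ per unit. So at least $k/2$ of its units are live after the Filter phase. Call these *marked*. Note that $Rf(k)=O(C)$.

**Lemma 12** *For a suitable constant $c_2$, at least $k/4$ marked units survive.*

**Proof:** If $R=0$, nothing is deleted. Otherwise we show that the values $\chi(u)$ of the deleted marked units, at their times of deletion, sum to $O(C)$.

Fix a radius $r$, and a partition of the marked units into clusters of diameter at most $r$. A cluster of $m$ units contributes at most $\sum_{n\le m}g(n)=O(f(m))$ to the terms of radius $r$, by (1). For radii below $6$, cluster the units by vertex. Each vertex other than the target has its own parent edge, so these terms total $O(C)$.

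For radii in $[6r,12r)$, where $r$ is a power of two, use depths in the tree. The units of depth less than $2r$ form one cluster. Over all $r$, these clusters contribute $O(Rf(k))=O(C)$. Group the units with depth in $[(m+2)r,(m+3)r)$ by their ancestor at depth $mr$.

Let $n_{e,r}$ count the units for which $e$ is among the edges numbered $r+1,\dots,3r$ on their path to the target. Each cluster crosses the $r$ layers of edges just below its ancestor. By subadditivity, it remains to prove
$$\sum_r\sum_ef(n_{e,r})=O(C).$$

The edges with load in $[2^j,2^{j+1})$ form disjoint paths, which we call *segments*. For an edge on a segment of length $L$, apply (2) with $\theta=\min\{r/L,L/r\}^{1/2}$. The first terms of (2) sum over $r$ to $O(f(x_e))$.

In the second terms, one unit contributes $O(\sqrt{rL}\,g(2^j))$ for a given segment and a given $r$. Summing over $r\le L$, and over the fewer than $2^{j+1}$ units on the segment, gives $O(Lf(2^j))$. These terms total $O(C)$.

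For $r>L$, the contribution is $O(r\,g(2^j))$. The segments on the path of a unit have distinct $j$, and $g(2^j)$ decreases geometrically by (1). So their total is $O(r\,g(x_e))$, where $e$ is the $r$th edge of that path. Summing over $r$ gives $O(\sum_eg(x_e))$ along the path. Summing over the units gives $O(C)$. □

**Proof of Lemma 2:** Let $n_0\ge k'$ be the number of survivors. Each has $\varrho_J\le2R$. Since $g(b^j)$ decreases geometrically, each also satisfies
$$\sum_jg(b^j)\varrho_j(u)=O(\chi(u))=O(\lambda).\tag{8}$$

An edge leaving a $j$-centre, with $x$ units below it, is used in part by at most two groups and in full by the others. So its total cost over all groups is at most $2f(b^j)+3x\,g(b^j)$ per unit length. We bound the two terms separately.

Let $D_j(u)$ be the distance that $u$ travels to reach its $j$-centre. Then $D_{j+1}\le5D_j+4\varrho_{j+1}(u)$. By (8), the choice of $b$, and $g(b^j)\le b\,g(b^{j+1})$, the second terms total $O(\lambda+Rg(k'))=O(C/k)$ per unit.

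The balls $B(v,\varrho_j(v))$ of the $j$-centres are disjoint, and each holds at least $b^j$ units. A unit $u$ in the ball of $v$ has $\varrho_j(u)\ge\varrho_j(v)/2$. Otherwise an earlier centre would lie within $3\varrho_j(v)$ of $v$. For $j<J$, the edge leaving $v$ therefore has length at most $4\varrho_{j+1}(v)\le12\varrho_{j+1}(u)$. For $j=J$, it has length at most $R$. Charging the first terms to the units in these balls again gives $O(C/k)$ per unit.

There are at least $n_0/(2k')$ full groups, so one of them has shipping cost $O(C)$. Every group uses at most two sources partially, and each of these costs at most $4C$. The sources it uses fully cost at most $4C$ together. One of the tried values of $C$ is within a factor two of the optimum, which proves the lemma. □

## 5 Open questions

Our theorem does not cover every cable catalogue. The bound $\beta<1$ pays for the unchecked nodes, and it fails when $f$ is linear over a long range. The bound $\alpha>0$ is used in Lemmas 2 and 4, and it fails when $f$ is flat over a long range. In particular, Theorem 1 does not contain the results for linear costs [9] or for one cable type [15]. A constant factor for all concave $f$ with exact capacities would contain all three, and it remains open.

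Our running time is polynomial in $D$ rather than $\log D$, and we have made no attempt to reduce the ratio. The algorithm also buys more supply than it needs, so it does not extend to the median version, in which at most $p$ capacitated plants may be opened.
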